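# The Limits of Inverse Dependency in Confirmation Bias for Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Gaussian mixture is fitted to pure noise, the estimated means resemble the templates used for initialization. Balanov, Bendory and Huleihel proved that, for one iteration of $K$-means, this confirmation bias grows as the templates become less correlated. We determine how far this *inverse dependency* extends.

For one iteration of expectation-maximization (EM), it holds for all templates if and only if the signal-to-noise parameter $\beta$ is at most $1$. Above this threshold, the largest factor by which it can fail is $\Theta(\beta)$. For $L$ templates and arbitrary $\beta$, the largest factor is $(1+o(1))\log L/\log\log L$. These results are sharp Slepian-type comparisons for the Gibbs average of a Gaussian vector.

Under iteration, inverse dependency lasts for $1/(2\beta^2)+O(1)$ steps of EM and for exactly one step of $K$-means. In long EM runs at low signal-to-noise ratio, the worst-case violation has order $\sqrt{L/\log L}$.

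## 1. Introduction

An algorithm that starts from a hypothesis may return that hypothesis although the data contain no trace of it. The best-known example is *Einstein from noise*, in which noise images aligned to a portrait average to a likeness of the portrait [2, 9]. Balanov, Bendory and Huleihel [1] established the same effect for Gaussian mixture models fitted to noise by $K$-means or EM.

**Inverse dependency.** One of their main findings describes how the bias depends on the choice of templates. If all correlations between templates decrease, then the average bias after one $K$-means step cannot decrease [1, Proposition 3.4]. Under cyclic symmetry, this holds for each template [1, Proposition 3.5]. For EM, they give a criterion involving expected products of assignment probabilities [1, Proposition G.1]. That criterion does not decide whether ordered correlations suffice. None of these comparisons goes past the first iteration.

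**Gaussian comparison inequalities.** The $K$-means bias is an expected Gaussian maximum, so the Sudakov–Fernique inequality applies to it. The free energy, or expected log-sum-exp, obeys the same comparison at every temperature [5, 11]. The EM bias is a different quantity, the *Gibbs average*. It is a derivative of the free energy, and so does not inherit the comparison. Chu and Raginsky [6] bound Gibbs averages in terms of information divergences. We are not aware of an earlier result determining when Gibbs averages are ordered by their covariances, or by how much the order can fail.

**Multiple iterations.** Slow convergence of EM on pure noise is analyzed in [8]. For multi-reference alignment, [3] shows that the Fourier phases of the template persist while the magnitudes decay like $T^{-1/2}$. Dependence on initialization has also been studied for spherical $K$-means [4] and for finite samples in high dimension [12]. These works do not compare two template sets with ordered correlations.

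**Main results.** Theorem 3.1 finds the critical signal-to-noise ratio (SNR) for one EM step. Theorem 3.2 gives matching bounds on the violation above it. Theorem 4.1 determines the critical number of EM iterations up to an additive constant. Theorem 4.2 treats long runs, and Proposition 4.3 settles the question for $K$-means. Section 5 lists what remains open, and the appendices contain the proofs.

## 2. Problem formulation

### 2.1 Assignment algorithms

Let $n\sim\mathcal N(0,I_d)$. A *template set* $\mathcal X=(x_0,\dots,x_{L-1})$ consists of $L\ge2$ distinct unit vectors, and $G_{\mathcal X}$ is its Gram matrix. It is *cyclic* if $G_{\mathcal X}$ is circulant. The dimension $d$ is unrestricted. As in [1], the number of observations is infinite, so sample averages are replaced by expectations.

EM with SNR parameter $\beta\in(0,\infty)$ starts from $\hat x_\ell^{(0)}=\beta x_\ell$ and iterates
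$$
p_\ell^{(t)}=\frac{e^{-\|n-\hat x_\ell^{(t)}\|^2/2}}{\sum_r e^{-\|n-\hat x_r^{(t)}\|^2/2}},\qquad
\pi_\ell^{(t)}=\mathbb E\,p_\ell^{(t)},\qquad
\hat x_\ell^{(t+1)}=\frac{\mathbb E[n\,p_\ell^{(t)}]}{\pi_\ell^{(t)}}.
$$
Its first step is the $\beta$-soft-assignment of [1]. In $K$-means, $p_\ell^{(t)}$ is replaced by the indicator that $\hat x^{(t)}_\ell$ is the mean nearest to $n$.

### 2.2 Bias and inverse dependency

The average bias after $T$ iterations of EM is
$$
B_{\beta,T}(\mathcal X)=\sum_\ell \pi_\ell^{(T-1)}\langle\hat x_\ell^{(T)},x_\ell\rangle .
$$
We write $B_{\mathrm{hard},T}$ for the same quantity under $K$-means. For cyclic templates, the $L$ inner products coincide, so the average is also the bias of every individual template.

**Definition 2.1.** Write $\mathcal X\preceq\mathcal Y$ if $\langle x_i,x_j\rangle\le\langle y_i,y_j\rangle$ for all $i,j$. *Inverse dependency holds* for a bias functional $B$ if $\mathcal X\preceq\mathcal Y$ implies $B(\mathcal X)\ge B(\mathcal Y)$, for all $L$ and $d$.

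In this language, [1, Proposition 3.4] states that inverse dependency holds for $B_{\mathrm{hard},1}$.

## 3. Main results

### 3.1 The critical SNR

**Theorem 3.1 (Threshold for soft assignment).** Inverse dependency holds for $B_{\beta,1}$ if and only if $\beta\le1$. For every $\beta>1$, it fails for a pair of cyclic template sets.

Thus Propositions 3.4 and 3.5 of [1] carry over to EM with unit-norm templates, and to no larger norm. This is so even though $B_{\beta,1}\to B_{\mathrm{hard},1}$ as $\beta\to\infty$ for each fixed template set.

### 3.2 The size of the violation

Above the threshold, one may still ask for a comparison up to a factor. The best possible factor for $L$ templates is
$$
R(\beta,L)=\sup_{\mathcal X\preceq\mathcal Y}\frac{B_{\beta,1}(\mathcal Y)}{B_{\beta,1}(\mathcal X)}.
$$

**Theorem 3.2 (Worst-case violation).**

1. (Dependence on the SNR.) For every $\beta\ge1$,
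$$\beta/4\le\sup_LR(\beta,L)\le8\beta .$$
2. (Dependence on the number of templates.) Define $\kappa_L>1$ by $\kappa_L^{\kappa_L}=L$. Then $R(\beta,L)\le1+\kappa_L$ for every $\beta$. This bound is asymptotically attained: as $L\to\infty$,
$$\sup_\beta R(\beta,L)=(1+o(1))\frac{\log L}{\log\log L}.$$

The example for the first part is simple. Take a large orthonormal family, together with many near-copies of one further template. The orthonormal family receives half of the observations and produces a bias of about $\beta/2$. Now reverse the sign of half of the copies. No correlation increases, but the copies capture almost all observations when $\beta$ is large, and the bias falls below $2$.

## 4. Multi-iteration soft and hard assignment

### 4.1 The critical number of EM iterations

**Theorem 4.1 (Threshold after $T$ iterations).** There is an absolute constant $C$ such that, for every $T\ge1$:

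1. If $\beta^2\le1/(2T+C)$, inverse dependency holds for $B_{\beta,T}$.
2. If $\beta^2>1/(2T-1)$, it fails for a pair of cyclic template sets.

The constant does not depend on $L$, $d$ or the templates. Hence inverse dependency lasts for $1/(2\beta^2)+O(1)$ iterations. At $\beta=1$, it holds for the first iteration and for no later one.

### 4.2 Long EM runs

Let $C_{\mathcal X}=L^{-1}\sum_\ell(x_\ell-\bar x)(x_\ell-\bar x)^\top$, where $\bar x$ is the mean template, and put $\nu(\mathcal X)=\operatorname{tr}C_{\mathcal X}^{1/2}$.

**Theorem 4.2 (Long-run bias at low SNR).** With $T=\lceil\tau/\beta^2\rceil$, every template set satisfies
$$
\lim_{\tau\to\infty}\lim_{\beta\to0}\sqrt{2T}\,B_{\beta,T}(\mathcal X)=\nu(\mathcal X).
$$
Moreover, as $L\to\infty$,
$$
\sup_{\mathcal X\preceq\mathcal Y}\frac{\nu(\mathcal Y)}{\nu(\mathcal X)}=\Theta\Big(\sqrt{L/\log L}\Big),
$$
and cyclic template sets attain this order.

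The long-run bias is therefore sensitive to the number of dimensions that the templates occupy. Well-separated templates in few dimensions can produce far less bias than closer templates in many dimensions.

### 4.3 $K$-means

**Proposition 4.3 (Hard assignment).** For every $T\ge2$, inverse dependency fails for $B_{\mathrm{hard},T}$, already for cyclic sets of six templates.

## 5. Perspective and future work

**Choosing templates.** Correlations order the bias of two initializations only over a limited number of iterations. The companion rule that adding templates increases the hard-assignment bias [1, Proposition 3.6] has no soft analogue at any SNR. Indeed, by (A.3) below, adding many near-copies of $x$ to $\{x,-x\}$ sends $B_{\beta,1}$ to zero.

**Remaining questions.** We have not determined the exact critical SNR for a fixed $T\ge2$, or the joint dependence of $R(\beta,L)$ on its two arguments. All results here concern infinitely many observations. The violation constructed for Theorem 4.1 has size of order $1/L$, and it would be useful to know how many observations are needed to see it.

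## Appendix

## A. Preliminaries

### A.1 Gaussian interpolation

Let $H_u$ be a $C^1$ path of positive semidefinite matrices and $\xi\sim\mathcal N(0,H_u)$. A dot denotes $d/du$. For smooth $\phi$ with polynomially bounded derivatives,
$$
\frac d{du}\mathbb E\phi(\xi)=\frac12\sum_{a,b}\dot H_{ab}\,\mathbb E\,\partial_a\partial_b\phi(\xi).\tag{A.1}
$$
For segments this is classical [14, Section 7.2], and the general case follows by applying it to chords.

Given $\mathcal X\preceq\mathcal Y$, we use the path $G_u=(1-u)G_{\mathcal Y}+uG_{\mathcal X}$, $u\in[0,1]$. Each $G_u$ is a Gram matrix of unit vectors. The matrix $\dot G$ has zero diagonal and nonpositive entries.

### A.2 The EM update

As in [1], Gaussian integration by parts gives
$$
\hat x_i^{(t+1)}=\hat x_i^{(t)}-\sum_j(W_t)_{ij}\,\hat x_j^{(t)},\qquad (W_t)_{ij}=\frac{\mathbb E[p_i^{(t)}p_j^{(t)}]}{\pi_i^{(t)}}.\tag{A.2}
$$
The rows of $W_t$ sum to one. Both $W_t$ and $\pi^{(t)}$ are continuous functions of the Gram matrix of the current means, so $B_{\beta,T}$ is a continuous function of $G_{\mathcal X}$. We may therefore use repeated templates in examples. Replacing each Gram matrix $G$ by $(1-\eta)G+\eta I$ makes the templates distinct and preserves $\preceq$.

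### A.3 Energy and free energy

For arbitrary vectors $Z=(z_\ell)$, put $\xi_\ell=\langle n,z_\ell\rangle$ and
$$
\Lambda_Z=\log\Big(\frac1L\sum_\ell e^{\xi_\ell}\Big),\quad p_\ell=\frac{e^{\xi_\ell-\Lambda_Z}}L,\quad m=\sum_\ell p_\ell z_\ell,\quad V=\sum_\ell p_\ell\|z_\ell-m\|^2 .
$$
As functions of $n$, these satisfy $m=\nabla\Lambda_Z$ and $V=\Delta\Lambda_Z$. Define $F(Z)=\mathbb E\Lambda_Z$ and
$$
\mathcal E(Z)=\mathbb E\sum_\ell p_\ell\xi_\ell=\mathbb EV=\frac12\sum_{i,j}\|z_i-z_j\|^2\,\mathbb E[p_ip_j].\tag{A.3}
$$
The second equality is integration by parts; see also [6, Lemma 2]. We have $B_{\beta,1}(\mathcal X)=\mathcal E(\beta\mathcal X)/\beta$. If all $z_\ell$ have norm $\beta$, then $V=\beta^2-\|m\|^2$.

The function $s\mapsto F(sZ)$ is convex and nonnegative. It vanishes at $0$, and its derivative at $1$ is $\mathcal E(Z)$. Hence $0\le F\le\mathcal E$, and $B_{\beta,1}$ is nondecreasing in $\beta$.

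Call $\psi:\mathbb R\to\mathbb R$ *admissible* if $\psi'$ is Lipschitz and $\psi''\ge\psi'$ almost everywhere. The following is a form of Kahane's inequality [11].

**Lemma A.1.** If $\mathcal X\preceq\mathcal Y$ and $\psi$ is admissible, then $\mathbb E\psi(\Lambda_{\beta\mathcal X})\le\mathbb E\psi(\Lambda_{\beta\mathcal Y})$. In particular, $F(\beta\mathcal X)\ge F(\beta\mathcal Y)$.

*Proof.* By mollification, assume that $\psi$ is smooth. As a function of $\xi$, we have $\partial_i\partial_j\psi(\Lambda)=p_ip_j(\psi''-\psi')(\Lambda)\ge0$ for $i\ne j$. Apply (A.1). For the last claim, take $\psi(\lambda)=-\lambda$. ∎

## B. Proof of Theorem 3.1

Regard $b=\sum_\ell p_\ell\xi_\ell=\xi\cdot\nabla_\xi\Lambda$ as a function of $\xi$. For $i\neq j$, we have $\partial_i\partial_j\Lambda=-p_ip_j$, so
$$
-\partial_i\partial_jb=2p_ip_j+\xi\cdot\nabla_\xi(p_ip_j).
$$
Fix $u$, and write $\xi_\ell=\langle n,z_\ell\rangle$ with vectors $z_\ell$ whose Gram matrix is $\beta^2G_u$. Then $\xi\cdot\nabla_\xi(p_ip_j)=n\cdot\nabla_n(p_ip_j)$, which has expectation $\mathbb E\Delta_n(p_ip_j)$. Since $\nabla_n\log p_i=z_i-m$ and $\operatorname{div}m=V$,
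$$
\Delta_n(p_ip_j)=p_ip_j\big(\|z_i+z_j-2m\|^2-2V\big).
$$
Substituting $V=\beta^2-\|m\|^2$ and applying (A.1) gives
$$
\frac{d\mathcal E}{du}=\frac{\beta^2}2\sum_{i\ne j}|\dot G_{ij}|\;\mathbb E\Big[p_ip_j\Big(2(1-\beta^2)+2\|m\|^2+\|z_i+z_j-2m\|^2\Big)\Big].
$$
For $\beta\le1$, every term is nonnegative, so $\mathcal E(\beta\mathcal X)\ge\mathcal E(\beta\mathcal Y)$. The failure for $\beta>1$ is the case $T=1$ of the construction in Appendix D.1. ∎

## C. Proof of Theorem 3.2

### C.1 The upper bound in $\beta$

Let $\beta\ge1$ and $\mathcal X\preceq\mathcal Y$. Subscripts $X$ and $Y$ refer to $\beta\mathcal X$ and $\beta\mathcal Y$. Since $\mathcal E_Y\le\beta^2$, we may assume that $\mathcal E_X\le\beta$.

For a standard normal $g$, put $D_X(\psi)=\mathbb E\psi(\beta g)-\mathbb E\psi(\Lambda_X)$, and define $D_Y$ likewise. The variable $\beta g$ is the value of $\Lambda$ for $L$ identical templates. Lemma A.1 therefore gives $0\le D_Y(\psi)\le D_X(\psi)$ for admissible $\psi$.

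By the Gaussian Poincaré inequality, $\operatorname{Var}\Lambda_Y\le\mathbb E\|m_Y\|^2=\beta^2-\mathcal E_Y$. Also $F_Y\le F_X\le\mathcal E_X\le\beta$. Thus
$$
\mathcal E_Y\le D_Y(\lambda^2)+F_Y^2\le D_Y(\lambda^2)+\beta\mathcal E_X.\tag{C.1}
$$
Let $\psi(\lambda)=\lambda_-^2-2\lambda$, where $\lambda_-=\max(-\lambda,0)$. Both $\psi$ and $\psi-\lambda^2$ are admissible, so
$$
D_Y(\lambda^2)\le D_Y(\psi)\le D_X(\psi)=\tfrac12\beta^2-\mathbb E(\Lambda_X)_-^2+2F_X.\tag{C.2}
$$

Put $r=\|\bar x\|\le1$, and write $\langle n,\bar x\rangle=rg$, where $g$ is the coordinate of $n$ along a unit vector. By Jensen's inequality, $w=\Lambda_X-\beta rg\ge0$. Convexity of $\lambda_-^2$ and the bound $2g_-\le1+g^2$ give
$$
(\Lambda_X)_-^2\ge\beta^2r^2g_-^2-\beta(1+g^2)w.
$$
Here $\mathbb Ew=F_X\le\mathcal E_X$. Since $\Lambda_X$ is convex in $n$, we also have $\mathbb E[(g^2-1)w]=\mathbb E\,\partial_g^2\Lambda_X\le\mathbb E\Delta\Lambda_X=\mathcal E_X$. Hence
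$$
D_X(\psi)\le\tfrac12\beta^2(1-r^2)+(3\beta+2)\mathcal E_X.\tag{C.3}
$$

At SNR $1$, Jensen's inequality gives $F(\mathcal X)\le\frac12$ and $L^2\,\mathbb E[p_ip_j]\ge e^{-2F(\mathcal X)}\ge e^{-1}$. By (A.3),
$$
1-r^2=\frac1{2L^2}\sum_{i,j}\|x_i-x_j\|^2\le eB_{1,1}(\mathcal X)\le eB_{\beta,1}(\mathcal X)=\frac{e\,\mathcal E_X}\beta .
$$
Together with (C.1)–(C.3), this yields $\mathcal E_Y\le(e/2+6)\beta\,\mathcal E_X\le8\beta\,\mathcal E_X$.

### C.2 The lower bound in $\beta$

Let $e_0,\dots,e_K$ be orthonormal, and let $J=\lceil Ke^{\beta^2/2}/2\rceil$. The set $\mathcal Y$ consists of $e_1,\dots,e_K$ and $2J$ copies of $e_0$. Obtain $\mathcal X$ by replacing $J$ of the copies by $-e_0$. Then $\mathcal X\preceq\mathcal Y$.

Put $g=\langle n,e_0\rangle$. For $k\ge1$, let $p_k$ be the assignment probability of $e_k$. By integration by parts, these $K$ templates contribute $\beta\,\mathbb E\sum_kp_k(1-p_k)$ to the bias. The remaining templates contribute a nonnegative amount for $\mathcal Y$, and at most $\mathbb E|g|=\sqrt{2/\pi}$ for $\mathcal X$.

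Let $K\to\infty$. By the law of large numbers, $\max_kp_k\to0$. The sum $\sum_kp_k$ tends to $1/(1+e^{\beta g})$ for $\mathcal Y$, and to $1/(1+\cosh\beta g)$ for $\mathcal X$. Bounded convergence gives $\liminf B_{\beta,1}(\mathcal Y)\ge\beta/2$ and
$$
\limsup B_{\beta,1}(\mathcal X)\le\sqrt{\frac2\pi}+\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{dt}{1+\cosh t}=2\sqrt{\frac2\pi}<2 .
$$
This completes part 1.

### C.3 The upper bound in $L$

Put $\epsilon=1/\kappa_L$ and $\lambda=1+\epsilon$, so that $\epsilon L^\epsilon=1$. For $0\le q\le L$,
$$
q^\lambda-1-\lambda(q-1)\le\lambda(q\log q-q+1).
$$
Indeed, both sides vanish together with their first derivatives at $q=1$, and their second derivatives satisfy $\lambda\epsilon q^{\epsilon-1}\le\lambda/q$.

Apply this to the numbers $q_\ell=Lp_\ell$, whose average is $1$, and use $\log s\le s-1$. For any $Z$,
$$
\Lambda_{\lambda Z}=\lambda\Lambda_Z+\log\Big(\frac1L\sum_\ell q_\ell^\lambda\Big)\le\lambda\Lambda_Z+\lambda\sum_\ell p_\ell\log q_\ell=\lambda\sum_\ell p_\ell\xi_\ell .
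$$
Convexity of $s\mapsto F(sZ)$ and Lemma A.1 now give
$$
\epsilon\,\mathcal E(\beta\mathcal Y)\le F(\lambda\beta\mathcal Y)-F(\beta\mathcal Y)\le F(\lambda\beta\mathcal X)\le\lambda\,\mathcal E(\beta\mathcal X).
$$
Therefore $R(\beta,L)\le1+\kappa_L$. Note that $\kappa_L\sim\log L/\log\log L$.

### C.4 The lower bound in $L$

We first construct two configurations without a constraint on norms. Their common part is a random energy model [7] just inside its high-temperature phase.

Fix $\epsilon\in(0,\frac12)$, let $L\to\infty$, and set
$$
N=\log L,\quad A=\log N,\quad w=(1-\epsilon)N,\quad K=\lceil ALe^{-w/2}\rceil=o(L),
$$
$$
J=\lceil A^{1/\epsilon}\rceil,\quad t=(1-\epsilon)\sqrt{2\log J},\quad\sigma=\log(NJA)/t .
$$
Take orthonormal vectors $e_1,\dots,e_K,f_1,\dots,f_J$. Both configurations contain the points $\sqrt w\,e_k$. In $Z'$, the other $L-K$ points lie at the origin. In $Z$, they are divided as evenly as possible among $\sigma f_1,\dots,\sigma f_J$. Since $Z'$ is an orthogonal projection of $Z$, its pairwise distances are no larger.

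*The energy of $Z'$.* By integration by parts, $\mathcal E(Z')=w\,\mathbb E\sum_{k\le K}p_k(1-p_k)$. The variables $\eta_k=\exp(\sqrt w\langle n,e_k\rangle-w/2)$ are independent with mean one, and
$$
K^{-\epsilon}\,\mathbb E\eta_1^{1+\epsilon}=K^{-\epsilon}e^{w\epsilon(1+\epsilon)/2}\le L^{-\epsilon^2(1+\epsilon)/2}\to0 .
$$
This quantity bounds each of $\mathbb E[\eta_1;\eta_1>K]$, $K^{-1}\mathbb E[\eta_1^2;\eta_1\le K]$ and $\mathbb E\max_k(\eta_k/K)^{1+\epsilon}$. By truncation and Chebyshev's inequality, $K^{-1}\sum_k\eta_k\to1$ in probability. Also $\max_k\eta_k/K\to0$ in probability. Since $Ke^{w/2}/L\ge A\to\infty$, it follows that $\sum_{k\le K}p_k\to1$ and $\max_{k\le K}p_k\to0$. Thus
$$\mathcal E(Z')=(1-o(1))(1-\epsilon)N.$$

*The energy of $Z$.* Put $g_*=\max_j\langle n,f_j\rangle$. For large $L$, the Gaussian tail $\bar\Phi$ satisfies $J\bar\Phi(t)=J^{2\epsilon-\epsilon^2+o(1)}\ge A$. Hence $\mathbb P(g_*<t)\le e^{-A}=1/N$. Each $\sigma f_j$ occurs at least $L/(2J)$ times, and $Ke^{w/2}\le2AL$. Therefore
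$$
\mathbb E\sum_{k\le K}p_k\le\frac1N+Ke^{w/2}\,\frac{2J}L\,e^{-\sigma t}\le\frac5N .
$$
The points $\sqrt w\,e_k$ thus contribute at most $5$ to $\mathcal E(Z)$. The other points contribute at most $\sigma\,\mathbb E\max(g_*,0)\le\sigma\sqrt{2\log(J+1)}$. So
$$
\mathcal E(Z)\le(1+o(1))\frac{\log N}{1-\epsilon}.
$$

*Normalization.* In both configurations, add $\eta u_\ell$ to the $\ell$th point, where the $u_\ell$ are new orthonormal directions. For small $\eta>0$, the energies change arbitrarily little, and the distances remain ordered. Each configuration is now affinely independent, so it lies on a sphere.

The energy is invariant under translations. Move both centers to the origin, and append a constant coordinate to each configuration so that both radii equal the same number $\beta$. Dividing by $\beta$ gives template sets $\mathcal X\preceq\mathcal Y$ with
$$
\frac{B_{\beta,1}(\mathcal Y)}{B_{\beta,1}(\mathcal X)}\ge(1-o(1))(1-\epsilon)^2\frac{\log L}{\log\log L}.
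$$
Since $\epsilon$ is arbitrary, part 2 follows. ∎

## D. Proof of Theorem 4.1

### D.1 The counterexample

Let $L=2K$, and let $e_1,\dots,e_K,f_1,\dots,f_K$ be orthonormal. For $|s|<\beta^2$, define templates by
$$
\beta x_{k,\pm}=ae_k\pm bf_k,\qquad a^2+b^2=\beta^2,\quad a^2-b^2=s .
$$
Partners have correlation $s/\beta^2$, and all other correlations vanish. Listing the $+$ templates before the $-$ templates makes the set cyclic.

Put $\bar e=K^{-1}\sum_ke_k$ and $(a_0,b_0)=(a,b)$. We claim that $\hat x_{k,\pm}^{(t)}=a_t(e_k-\bar e)\pm b_tf_k$ for $t\ge1$. For such means, and also for $t=0$, the norms are equal and
$$
p_{k,\pm}\propto\exp\big(a_t\langle n,e_k\rangle\pm b_t\langle n,f_k\rangle\big).
$$
Put $\sigma_k=p_{k,+}+p_{k,-}$ and $\omega_k=p_{k,+}-p_{k,-}$. Symmetry and integration by parts show that the next means have the claimed form, with
$$
\Big(1-\frac1K\Big)a_{t+1}=a_t\big(1-K\,\mathbb E\sigma_1^2\big),\qquad b_{t+1}=b_t\big(1-K\,\mathbb E\omega_1^2\big).
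$$

Let $K\to\infty$ with $t$ fixed. If $(a_t,b_t)\to(a,b)$, the weak law of large numbers for the normalizing sum gives
$$
K^2\,\mathbb E\sigma_1^2\to\tfrac12(e^{\beta^2}+e^s),\qquad K^2\,\mathbb E\omega_1^2\to\tfrac12(e^{\beta^2}-e^s).
$$
Uniform integrability follows from Jensen's bound $Lp_i\le e^{v_i-\bar v}$, where $v_i$ are the exponents and $\bar v$ is their average. By induction, these limits hold for every fixed $t$. Consequently,
$$
\beta B_{\beta,T}=\Big(1-\frac1K\Big)aa_T+bb_T=\beta^2+\frac{(T-1)\beta^2-T\beta^2e^{\beta^2}+\gamma(s)}L+o\Big(\frac1L\Big),
$$
where $\gamma(s)=(T-1)s-Tse^s$.

For $T=1$, we have $\gamma'(s)>0$ whenever $s<-1$. For $T\ge2$, put $c=1/(2T-1)$. Then
$$
\gamma'(-c)=T-1-T(1-c)e^{-c}>T-1-T\,\frac{1-c}{1+c}=0 .
$$
In both cases, $\beta^2>1/(2T-1)$ allows us to choose $-\beta^2<s<s'<0$ with $\gamma(s)<\gamma(s')$. For large $L$, the less correlated set, given by $s$, has strictly smaller bias. This proves part 2.

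### D.2 A uniform expansion of one EM step

For part 1, we must approximate both the bias and its derivative along $G_u$, uniformly in $L$. We use a norm that controls the two at once. Put
$$
\Pi=\frac{\mathbf 1\mathbf 1^\top}L,\quad P=I-\Pi,\quad\Gamma=\frac{G_u}L,\quad S=P\Gamma P,\quad\delta=\frac1L\sum_{i,j}|\dot\Gamma_{ij}|.
$$
If the path is constant, set $\delta=1$ instead. For a $C^1$ path $A$ of $L\times L$ matrices, define
$$
\|A\|_\infty=L\max_{i,j}|A_{ij}|,\qquad\|A\|_1=\max\Big\{\frac1L\sum_{i,j}|A_{ij}|,\ \sum_i|A_{ii}|\Big\},
$$
$$
N(A)=\sup_u\big(\|A\|_\infty+\|\dot A\|_1/\delta\big).
$$
Direct summation gives $|\operatorname{tr}A|\le\|A\|_1\le\|A\|_\infty$ and $\|AA'\|_\infty\le\|A\|_\infty\|A'\|_\infty$. It also bounds both $\|AA'\|_1$ and $\|A'A\|_1$ by $\|A\|_\infty\|A'\|_1$. Thus $N$ is a submultiplicative norm, invariant under transposition. We have $N(\Pi)=1$ and $N(\Gamma)\le2$. Multiplication by $P$ at most doubles each of these norms.

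**Lemma D.1.** There are absolute constants $\epsilon_0,C>0$ with the following property. Suppose that the current means have Gram matrix $H=L\Sigma$, where $N(\Sigma)\le\epsilon\le\epsilon_0$. Then the quantities in (A.2) satisfy
$$
W=\Pi+(P-\Pi)\Sigma P+\Xi,\qquad N(\Xi)\le C\epsilon^2,
$$
$$
\max_i|L\pi_i-1|\le C\epsilon,\qquad\sum_i|\dot\pi_i|\le C\epsilon\delta .
$$

*Proof.* Here $p_i\propto e^{v_i}$, where $v_i=\xi_i-H_{ii}/2$ and $\xi\sim\mathcal N(0,H)$. For a tuple $\alpha=(i_1,\dots,i_k)$, let $\phi=\prod_r(Lp_{i_r})$ and $\mu_\alpha=\mathbb E\phi$. If $c_a$ counts the occurrences of $a$ in $\alpha$, then
$$
(\partial_a\partial_b-\mathbf 1_{a=b}\,\partial_a)\phi=\phi\,\big[c_ac_b-\mathbf 1_{a=b}\,c_a-kc_ap_b-kp_ac_b+k(k+1)p_ap_b\big].
$$
Apply (A.1), including the derivative of the mean of $v$. This gives an identity of a type standard in spin glass theory [13]:
$$
\dot\mu_\alpha=\sum_{r<r'}\dot H_{i_ri_{r'}}\mu_\alpha-\frac kL\sum_{r,b}\dot H_{i_rb}\,\mu_{\alpha,b}+\frac{k(k+1)}{2L^2}\sum_{a,b}\dot H_{ab}\,\mu_{\alpha,a,b}.\tag{D.1}
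$$

Since $|H_{ab}|\le\epsilon$ and $Lp_i\le e^{v_i-\bar v}$, all $\mu_\alpha$ with $k\le6$ are bounded by an absolute constant. The same is true on the segment from $0$ to $H$. At $0$, every $\mu_\alpha$ equals $1$. Integrating (D.1) along this segment gives $\mu_\alpha=1+O(\epsilon)$ for $k\le4$. Inserting this estimate and integrating again gives
$$
\mu_i=1-\bar H_i+\bar H+O(\epsilon^2),\qquad\mu_{ij}=1+H_{ij}-2\bar H_i-2\bar H_j+3\bar H+O(\epsilon^2),
$$
where $\bar H_i$ is the average of row $i$ and $\bar H$ is the overall average. Therefore
$$
LW_{ij}=\mu_{ij}/\mu_i=1+H_{ij}-\bar H_i-2\bar H_j+2\bar H+O(\epsilon^2),
$$
which says that $\|\Xi\|_\infty=O(\epsilon^2)$.

Now apply (D.1) along the given path, again using $\mu_\alpha=1+O(\epsilon)$. The quotient rule shows that $|L\dot\Xi_{ij}|$ is at most a constant multiple of
$$
\epsilon\Big(|\dot H_{ij}|+\frac1L\sum_b|\dot H_{ib}|+\frac1L\sum_b|\dot H_{jb}|+\frac1{L^2}\sum_{a,b}|\dot H_{ab}|\Big).
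$$
Summing gives $\|\dot\Xi\|_1=O(\epsilon\|\dot\Sigma\|_1)=O(\epsilon^2\delta)$. The bounds on $\pi_i=\mu_i/L$ follow from the case $k=1$. ∎

### D.3 Iterating the expansion

Put $f_\tau(c)=c/\sqrt{1+2\tau c}$. The shrinkage factor $(1+2\tau c)^{-1/2}$ appears for Fourier magnitudes in multi-reference alignment in [3]. We need it for general templates, with uniform control of the derivative.

**Lemma D.2.** For every $\tau_0$, there are $h_0,C_0>0$, depending only on $\tau_0$, with the following property. If $h=\beta^2\le h_0$ and $\tau=Th\le\tau_0$, then along $G_u$,
$$
B_{\beta,T}/\beta=\operatorname{tr}f_\tau(S)+\rho(u),\qquad|\rho|\le C_0h,\quad|\dot\rho|\le C_0h\delta .
$$

*Proof.* All constants in this proof depend only on $\tau_0$. The matrix $U(\tau)=P(I+2\tau S)^{-1/2}$ solves
$$
\partial_\tau U=-\Psi(U),\qquad U(0)=P,\qquad\text{where }\Psi(U)=U\Gamma U^\top U .
$$
To bound it, put $K_a=I-(I+aS)^{-1}$. Both $K_a$ and $aS-K_a$ are positive semidefinite, so $\|K_a\|_\infty\le a\|S\|_\infty\le4a$. Moreover, $\dot K_a=a(I-K_a)\dot S(I-K_a)$, so $\|\dot K_a\|_1\le4a(1+4a)^2\delta$. The identity
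$$
P-U(\tau)=\frac2\pi\int_0^{\pi/2}K_{2\tau\sin^2\theta}\,d\theta
$$
now shows that $N(P-U(\tau))\le r$ on $[0,\tau_0]$, for a constant $r$. By submultiplicativity, $\Psi$ is bounded and Lipschitz in the norm $N$ on the set $\{U:N(P-U)\le r+1\}$.

By (A.2), $\hat x_i^{(t)}=\beta\sum_j(A_t)_{ij}x_j$, where $A_0=I$ and $A_{t+1}=(I-W_t)A_t$. The Gram matrix at time $t$ is $L\Sigma_t$, with $\Sigma_t=hA_t\Gamma A_t^\top$. Put $U_t=PA_t$ and $\varepsilon_t=N(U_t-U(th))$. We show by induction that $\varepsilon_t\le1$ and $N(I-A_t)\le r+3$ for $t\le T$. Both quantities vanish at $t=0$.

If these bounds hold at time $t<T$, then $N(\Sigma_t)\le Ch$, and Lemma D.1 applies for small $h_0$. Using $(I-W_t)\Pi=0$ and $\Pi U_t=0$, we obtain
$$
A_{t+1}=U_t-(W_t-\Pi)U_t,\qquad U_{t+1}=U_t-h\Psi(U_t)-P\,\Xi_tU_t .
$$
The first identity gives $N(A_{t+1}-U_t)\le Ch$, and hence $N(I-A_{t+1})\le r+2+Ch$. The second is an Euler step for the differential equation, with an additional error of order $h^2$. Thus $\varepsilon_{t+1}\le(1+Ch)\varepsilon_t+Ch^2$, which implies $\varepsilon_{t+1}\le e^{C\tau_0}h$. For small $h_0$, the induction closes. It also gives $N(A_T-U(\tau))=O(h)$.

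Finally,
$$
B_{\beta,T}/\beta=\operatorname{tr}(A_T\Gamma)+\sum_i\big(L\pi_i^{(T-1)}-1\big)(A_T\Gamma)_{ii}.
$$
By Lemma D.1 and the boundedness of $N(A_T\Gamma)$, the last sum is $O(h)$ and its derivative is $O(h\delta)$. Replacing $A_T$ by $U(\tau)$ in the trace causes errors of the same orders. Since $\operatorname{tr}(U(\tau)\Gamma)=\operatorname{tr}f_\tau(S)$, the lemma follows. ∎

### D.4 Completion of the proof

We may assume that $G_{\mathcal X}\ne G_{\mathcal Y}$. The function
$$f_\tau'(c)=\tfrac12\big[(1+2\tau c)^{-1/2}+(1+2\tau c)^{-3/2}\big]$$
is convex and decreasing, and satisfies $0\le1-f_\tau'(c)\le2\tau c$. Hence $Q=I-f_\tau'(S)$ and $2\tau S-Q$ are positive semidefinite, and $Q=PQP$. For standard basis vectors $e_i\ne e_j$ of $\mathbb R^L$,
$$
-4Q_{ij}\le(e_i-e_j)^\top Q(e_i-e_j)\le2\tau(e_i-e_j)^\top\Gamma(e_i-e_j)\le8\tau/L .
$$
Therefore
$$
\frac d{du}\operatorname{tr}f_\tau(S)=\operatorname{tr}\big((P-Q)\dot\Gamma\big)=\sum_{i\ne j}\Big(\frac1L+Q_{ij}\Big)|\dot\Gamma_{ij}|\ge(1-2\tau)\delta .
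$$
Take $\tau_0=\frac12$ in Lemma D.2, and set $C=\max(C_0,1/h_0)$. If $\beta^2\le1/(2T+C)$, the lemma applies and
$$
\frac d{du}B_{\beta,T}\ge\beta\big(1-(2T+C_0)\beta^2\big)\delta\ge0 .
$$
Integrating over $u$ proves part 1. ∎

## E. Proof of Theorem 4.2

*The limit.* The matrices $S$ and $C_{\mathcal X}$ have the same nonzero eigenvalues. By Lemma D.2, the inner limit equals $\sqrt{2\tau}\operatorname{tr}f_\tau(C_{\mathcal X})$. Since $\sqrt{2\tau}f_\tau(c)\to\sqrt c$, the outer limit is $\nu(\mathcal X)$.

*The lower bound.* We use a cyclic version of the Johnson–Lindenstrauss construction [10]. Let $D=\lceil8\log L\rceil$, and draw $k_1,\dots,k_D$ independently and uniformly from $\mathbb Z_L$. Set
$$
x_\ell=D^{-1/2}\big(\cos(2\pi k_j\ell/L),\ \sin(2\pi k_j\ell/L)\big)_{j\le D}\in\mathbb R^{2D}.
$$
For $\ell\ne0$, Hoeffding's inequality gives $\mathbb P(\langle x_0,x_\ell\rangle>\frac12)\le e^{-D/8}\le1/L$. By a union bound, some choice has all off-diagonal correlations at most $\frac12$. It satisfies $\nu(\mathcal X)\le\sqrt{2D}$, because $C_{\mathcal X}$ has rank at most $2D$ and trace at most $1$.

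Let $\mathcal Y$ have all off-diagonal correlations equal to $\frac12$. Both sets are cyclic, $\mathcal X\preceq\mathcal Y$, and $\nu(\mathcal Y)=(L-1)/\sqrt{2L}$. This gives the required ratio.

*The upper bound.* Let $\mathcal X\preceq\mathcal Y$. Center both sets, and rescale them by a common factor so that $\nu(\mathcal X)=1$. Use principal coordinates for $\mathcal X$. Their standard deviations $\sigma_1\ge\sigma_2\ge\cdots$ sum to $1$.

For large $L$, put $D=\lfloor(\log L)/9\rfloor$, and let $v_\ell$ consist of the first $D$ coordinates of $x_\ell$, padded with zeros if necessary. The remaining coordinates have total variance $\sum_{j>D}\sigma_j^2\le1/D$. Writing $|\cdot|_1$ for the $\ell^1$ norm, Minkowski's inequality gives $L^{-1}\sum_\ell|v_\ell|_1^2\le1$.

Put $r_\ell=1+\lfloor|v_\ell|_1\rfloor\le2\sqrt L$. Round each coordinate of $v_\ell$ toward zero, to a multiple of $r_\ell/D$. The result has the form $(r_\ell/D)k$, with $k\in\mathbb Z^D$ and $|k|_1\le D$. There are at most $2^D\binom{2D}D\le8^D\le L^{1/4}$ such vectors $k$. The mean squared rounding error is at most $L^{-1}\sum_\ell r_\ell^2/D\le4/D$.

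Grouping indices by their rounded vector therefore gives at most $2L^{3/4}$ classes, with total within-class variance at most $5/D$. Variances are nonnegative combinations of squared pairwise distances. Hence, for the same classes, $\mathcal Y$ has within-class variance at most $5/D$. Its total variance is at most $\sum_j\sigma_j^2\le1$.

The number $\nu(\mathcal Y)$ is the nuclear norm of the matrix with rows $y_\ell/\sqrt L$. Split this matrix into class means and residuals. The first part has rank at most $2L^{3/4}$ and Frobenius norm at most $1$. The second has rank at most $L$ and Frobenius norm at most $\sqrt{5/D}$. Therefore
$$
\nu(\mathcal Y)\le\sqrt2\,L^{3/8}+\sqrt{5L/D}=O\big(\sqrt{L/\log L}\big).\qquad∎
$$

## F. Proof of Proposition 4.3

For $\ell=0,\dots,5$, let $u_\ell=(\cos\frac{\pi\ell}3,\sin\frac{\pi\ell}3)$ and $v_\ell(a,b)=(au_\ell,(-1)^\ell b)\in\mathbb R^3$. For small $r\ge0$, let $\mathcal X_r$ consist of the points $v_\ell(\frac12,\frac r2)$, with a common fourth coordinate that makes their norms one. These sets are cyclic. Distances increase with $r$, so $\mathcal X_r\preceq\mathcal X_0$.

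The fourth coordinate does not affect the assignment and vanishes after one step. By the symmetries of the configuration, one step maps the means $v_\ell(a,b)$, with $a>0$, to means $v_\ell(a',b')$. We compute $(a',b')$ in terms of $s=b/a$.

Write $n=(n',g)$ with $n'\in\mathbb R^2$. Let $M_+$ and $M_-$ be the maxima of $\langle n',u_\ell\rangle$ over even and odd $\ell$, and put $D=(M_+-M_-)/2$. The selected index $\ell$ satisfies $(-1)^\ell=\chi$, where $\chi=\operatorname{sign}(D+sg)$. Therefore
$$
b'=\mathbb E[\chi g],\qquad a'=a_*-2\,\mathbb E\big[|D|;\ \chi\ne\operatorname{sign}D\big],
$$
where integration in polar coordinates gives $a_*=\mathbb E\max_\ell\langle n',u_\ell\rangle=3/\sqrt{2\pi}$.

In each sector between consecutive $u_\ell$, the variable $2D$ is the coordinate of $n'$ perpendicular to the bisector. Hence $2D$ has density $6\varphi(y)\bar\Phi(\sqrt3|y|)$, where $\varphi$ is the standard normal density. The density of $D$ is thus even, bounded and continuous, with value $2a_*$ at zero. Conditioning on $g$ and using dominated convergence, we get, as $s\to0$,
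$$
b'=4a_*s+o(s),\qquad a'=a_*(1-2s^2)+o(s^2).
$$

Starting from $\mathcal X_r$, the ratio $b/a$ after $t$ steps is therefore $4^tr+o(r)$. For fixed $T$,
$$
B_{\mathrm{hard},T}(\mathcal X_r)=\frac{a_T+rb_T}2=\frac{a_*}2\Big[1+\big(4^T-2\cdot16^{T-1}\big)r^2+o(r^2)\Big].
$$
The coefficient of $r^2$ is negative for every $T\ge2$. Hence $B_{\mathrm{hard},T}(\mathcal X_r)<B_{\mathrm{hard},T}(\mathcal X_0)$ for small $r>0$. ∎
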